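\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\Cow}{C_d^{\tt ow}(p)}
\def\QED{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}\medskip}

\begin{document}

\title{Large-Alphabet Codes against Delayed Overwrite Adversaries,\\ without Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider communication over a large alphabet in the presence of a jammer who may overwrite a $p$-fraction of the $n$ transmitted symbols, and who sees each symbol only after a delay of $dn$ steps, where $d>0$ is fixed. Dey, Jaggi and Langberg proved that the capacity is $\min\{1-p,\,1-2p+d\}$ for $p<1/2$ and zero otherwise, and that efficient codes attain it. Their code hashes every pair of symbols, and their decoder searches through unions of components of a consistency graph.

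We give a simpler, self-contained proof of this theorem. The sender draws one random string and attaches longer and longer prefixes of it to the symbols of a Reed--Solomon codeword. The receiver picks any string that extends enough of the received prefixes, and interpolates from the earliest symbols that match it. Correctness comes down to one counting inequality. The decoder runs in polynomial time with an exponent independent of $p$ and $d$. A variant comes within any fixed gap of capacity over an alphabet of size polynomial in $n$.
\end{abstract}

\section{Introduction}

Alice wants to send a message $u$ to Bob. She encodes it, using private randomness, as a word $\bx=(x_1,\dots,x_n)$ over an alphabet of size $q$. A computationally unbounded jammer, Calvin, knows the code and may corrupt $pn$ of the symbols. If $q$ is large and Calvin sees all of $\bx$ before acting, the best possible rate is $\max\{1-2p,0\}$.

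\paragraph{Online adversaries}
Dey, Jaggi and Langberg~\cite{DJL} asked what happens when Calvin must act during the transmission, on stale information. A {\em $d$-delay} adversary chooses his action at time $i$ knowing only the symbols $x_j$ with $j\le i-dn$.

\paragraph{Error model}
An {\em overwrite} adversary either lets $x_i$ through or replaces the whole symbol by one of his choice. An {\em additive} adversary adds a field element to $x_i$. When $d>0$, overwriting is the harder attack to defend against. Calvin can always write a well-formed symbol, so Bob cannot recognize forgeries by examining symbols in isolation.

\paragraph{Our results}
We give a new proof of the main theorem of~\cite{DJL} (Theorem~3 there), including its converse and its claim of efficiency.

\begin{theorem}[$d$ delay with overwrite errors~\cite{DJL}]
\label{the:over}
Fix $p\in[0,1]$ and $d\in(0,1]$, and let the alphabet size $q=q(n)$ satisfy $\log q/(n\log n)\to\infty$. The capacity against a $d$-delay overwrite adversary is
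\[
\Cow=\begin{cases}
1-p, & p<1/2,\ p\le d,\\
1-2p+d, & p<1/2,\ p>d,\\
0, & p\ge 1/2.
\end{cases}
\]
It is attained by explicit codes whose encoding and decoding time is polynomial in $n$ and $\log q$, with an exponent independent of $p$ and $d$.
\end{theorem}

The condition on $q$ covers the alphabets used in~\cite{DJL}, where a gap $\delta$ to capacity requires $q=n^{\Omega(n^2/\delta^2)}$. The decoding time there contains a factor $n^{p/d}$. A small change to our code makes the alphabet polynomial.

\begin{theorem}[Polynomial alphabets]
\label{the:poly}
Fix $p\in[0,1/2)$ and $0<\delta\le d\le1$. For all sufficiently large $n$ and all $q\ge n^{72/\delta^2}$, there is a code of rate at least $\Cow-\delta$ whose probability of error against $d$-delay overwrite adversaries is at most $1/n$. It is efficient in the sense of Theorem~\ref{the:over}.
\end{theorem}

The closest earlier work is~\cite{DJL} itself, and we know of no other approach to Theorem~\ref{the:over}. (Our comparisons refer to its arXiv text. We did not have its journal version or the monograph~\cite{Mono} at hand.) Pairwise hashing is also the tool in later work on causal jamming of multipath networks~\cite{ZKBJS}. Over fixed alphabets, capacities have been found for causal adversaries without delay~\cite{CJL} and for some delayed ones, including bit-flipping and bit-erasing adversaries~\cite{DJLS10,DJLS16}.

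\paragraph{Outline of proof techniques}
As in~\cite{DJL}, Alice starts from an erasure code, and Bob's task is to locate enough intact symbols. In~\cite{DJL} each symbol carries a keyed hash of every other symbol. Bob builds a graph of nearby consistent pairs, enumerates unions of a bounded number of its components, tests each union for pairwise consistency, and tests the survivors against the erasure code. The analysis must then determine the structure of a union that could mislead him.

Our code needs no hash function, graph or enumeration of subsets. Calvin replaces whole symbols, so a forgery need not be detected through its data. It is enough that symbol $i$ contains a random {\em password} $r_i$ which he has not yet seen. To tell Bob the passwords, Alice writes in each symbol all those that the delay makes it safe to disclose. These lists are prefixes of one string. Bob takes any string $\rho$ that extends at least $(1-p)n$ of the received lists. This string may be wrong, but a count shows that its first wrong entry comes only after Bob has all the intact symbols he needs. The same count covers $p\le d$ and $p>d$.

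Several ideas have precedents. Disclosing secrets on a schedule is the principle of the TESLA authentication protocol~\cite{TESLA}. Trusting only the early part of a well-supported chain recalls the common-prefix property of blockchains~\cite{GKL}. Decoding from an early part of the word, with the rest used for verification, appears in~\cite{CJL}. No result of these papers is used here. The upper bound is the wait-and-attack strategy of~\cite{DJL}. We write it as a single symmetrization argument~\cite{CN}, handling randomized encoders by sampling from the posterior distribution as in~\cite{DJLS12}. Our contribution is the code and its analysis.

\paragraph{Outline}
Section~\ref{sec:defns} fixes the model. Section~\ref{sec:main} contains the entire proof of Theorem~\ref{the:over}, and Section~\ref{sec:poly} proves Theorem~\ref{the:poly}. Section~\ref{sec:conc} concludes. The Appendix treats the other models of~\cite{DJL}.

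\section{Definitions and Notation}
\label{sec:defns}

The model is that of~\cite{DJL}. Write $[n]=\{1,\dots,n\}$, and let $\bx_S$ be the restriction of $\bx$ to $S\subseteq[n]$. Put $t=\lfloor pn\rfloor$ and $D=\lceil dn\rceil$, so that $1\le D\le n$.

{\bf Alice:} Her encoder maps one of $M$ messages, together with randomness known to nobody else, to a word $\bx$ of length $n$. The rate is $\frac1n\log_q M$.

{\bf Calvin/Channel:} At time $i$ he either sets $y_i=x_i$ or overwrites, setting $y_i=e_i$. Both the decision and the symbol $e_i$ are functions of $x_1,\dots,x_{i-D}$, the code, and his private coins. Position $i$ is {\em intact} if $y_i=x_i$ and {\em corrupted} otherwise. At most $t$ positions may be corrupted.

{\bf Bob:} His decoder $\phi$, which may be randomized, maps $\by=(y_1,\dots,y_n)$ to a message.

{\bf Code parameters:} The probability of error is the worst case of $\Pr[\phi(\by)\ne u]$ over messages $u$ and strategies for Calvin. A rate $R$ is {\em achievable} if, for all $\varepsilon,\delta>0$ and all sufficiently large $n$, some code of rate at least $R-\delta$ has probability of error at most $\varepsilon$. The capacity is the supremum of the achievable rates. For $p<1/2$ we have $2t<n$, and we define
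\begin{equation}
\label{eq:k}
g=\min\{t,\,D-1\},\qquad k=n-2t+g=\min\{n-t,\ n-2t+D-1\}.
\end{equation}
As $n\to\infty$, the ratio $k/n$ tends to the value claimed in Theorem~\ref{the:over}.

\begin{remark}
The upper bound below holds for every $q$ and for all codes, efficient or not. The lower bound holds even if Calvin is told $u$.
\end{remark}

{\bf Packets:} Let $Q$ be a prime with $n^2\le Q\le 2n^2$, and let $m=\lfloor\log_Q q\rfloor$. Number the symbols $0,\dots,q-1$, and read the $m$ lowest base-$Q$ digits of a symbol as a {\em packet} in $\F_Q^m$. Thus Alice can send any packet, and every symbol Bob receives reads as some packet.

\section{Proof of Theorem~\ref{the:over}}
\label{sec:main}

{\bf Proof of Upper bound:}
Cut $[n]$ into consecutive, possibly empty, intervals $P,G,A,B$, in this order.
\begin{itemize}
\item If $p<1/2$, their lengths are $k,\ g,\ t-g,\ t-g$.
\item If $p\ge1/2$, their lengths are $0,\ 0,\ n/2,\ n/2$. Here we take $n$ even, which suffices because achievability concerns all large $n$.
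\end{itemize}
In both cases $|G|+|A|=|G|+|B|\le t$. Also, Calvin knows $\bx_P$ at every time in $A\cup B$, since either $|G|=D-1$ or one of $P$ and $A\cup B$ is empty.

Let $u$ be uniform. Calvin leaves $P$ alone and overwrites $G$ with zeros. He draws a fresh pair $(u',\bx')$ from the conditional distribution of $(u,\bx)$ given $\bx_P$. In one attack he copies $\bx'$ onto $A$, and in another he copies it onto $B$. Bob receives, respectively,
\[
\by^1=(\bx_P,{\bf 0},\bx'_A,\bx_B)\qquad\mbox{or}\qquad
\by^2=(\bx_P,{\bf 0},\bx_A,\bx'_B).
\]
Given $\bx_P$, the pairs $(u,\bx)$ and $(u',\bx')$ are independent and identically distributed. Exchanging them shows that $(u,\by^1)$ has the same distribution as $(u',\by^2)$. So Bob's probabilities of success against the two attacks sum to
\[
\Pr[\phi(\by^2)=u']+\Pr[\phi(\by^2)=u]\ \le\ 1+\Pr[u=u'].
\]
Since $\Pr[u=v,\ \bx_P=z]\le 1/M$ for all $v$ and $z$,
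\[
\Pr[u=u']=\sum_{z}\sum_v\Pr[u=v,\ \bx_P=z]\,\Pr[u'=v\mid \bx_P=z]\ \le\ q^{|P|}/M .
\]
Hence one of the attacks causes an error with probability at least $\frac12(1-q^{|P|}/M)$, on average over $u$ and therefore for some $u$. This tends to $1/2$ if the rate exceeds $\lim|P|/n$ by a constant, and that limit is the claimed capacity.

\bigskip\noindent
{\bf Proof of Lower bound:}
Let $p<1/2$ and $\ell=m-2n$. A message is an $\ell$-tuple of polynomials over $\F_Q$ of degree less than $k$. Let $w_i\in\F_Q^\ell$ be the tuple of their values at the point $i\in[n]$. Any $k$ of the $w_i$ determine the message by interpolation.

Alice draws independent uniform passwords $r_1,\dots,r_{n+D-1}\in\F_Q$ and sends
\[
x_i=(w_i,h_i),\qquad\mbox{where}\quad h_i=(r_1,r_2,\dots,r_{i+D-1}).
\]
The {\em header} $h_i$ has fewer than $2n$ entries, so $x_i$ fits in a packet. Unused digits are set to zero and ignored by Bob. The hypothesis on $q$ gives $m/n\to\infty$, so the rate is at least $\frac kn\cdot\frac{m-2n}{m+1}=\frac kn-o(1)$.

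Bob reads $y_i$ as $(w'_i,h'_i)$, where $h'_i$ has length $i+D-1$. Let $s_i$ be the $i$th entry of $h'_i$. This is the password that packet $i$ presents for its own position.

\medskip\noindent{\bf Decoding algorithm:}
\begin{enumerate}
\item Find any received header $\rho$ such that at least $n-t$ of $h'_1,\dots,h'_n$ are prefixes of $\rho$. (A string is a prefix of itself.) Pad $\rho$ with zeros to length $n+D-1$.
\item {\em Accept} position $i\in[n]$ if $s_i=\rho_i$. Interpolate the message from the values $w'_i$ at the first $k$ accepted positions.
\end{enumerate}
If a step cannot be carried out, Bob outputs an arbitrary message. The algorithm makes at most $n^2$ prefix comparisons and $\ell$ interpolations, so its running time is as claimed, and so is the encoder's.

\begin{lemma}
\label{lem:pass}
For every message and every strategy for Calvin, with probability at least $1-1/n$,
\begin{equation}
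\label{eq:good}
\mbox{for all } i\in[n]:\qquad s_i=r_i\iff \mbox{position $i$ is intact.}
\end{equation}
\end{lemma}
{\em Proof:}
An intact position has $s_i=r_i$. For the other direction, fix $i$, the message, Calvin's coins, and $r_1,\dots,r_{i-1}$. These determine $x_1,\dots,x_{i-D}$, and hence whether Calvin overwrites position $i$ and what he writes there. The password $r_i$ is still uniform. So the probability that he overwrites position $i$ and $s_i=r_i$ is at most $1/Q\le1/n^2$. Now sum over $i$. \QED

\begin{claim}
\label{cl:dec}
Whenever (\ref{eq:good}) holds, Bob decodes correctly.
\end{claim}
{\em Proof:}
There are at least $n-t$ intact positions, and the header of the last one extends the headers of all of them. So Step~1 finds some $\rho$, though perhaps a forged one. We show that the first $k$ accepted positions exist and are intact.

If $\rho_i=r_i$ for all $i\in[n]$, then by~(\ref{eq:good}) Bob accepts exactly the intact positions, and there are at least $n-t\ge k$ of them.

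Otherwise, let $j$ be the first index with $\rho_j\ne r_j$. By~(\ref{eq:good}), among the positions before $j$ Bob accepts exactly the intact ones. Let $b$ be the number of corrupted positions before $j$. It suffices to show that $j-1-b\ge k$. Call $i$ a {\em supporter} if $h'_i$ is a prefix of $\rho$. There are at least $n-t$ supporters, of two kinds.
\begin{itemize}
\item A corrupted supporter $i$ has $s_i=\rho_i$, so it is accepted, and therefore $i\ge j$. There are at most $t-b$ of these.
\item An intact supporter $i$ has header $(r_1,\dots,r_{i+D-1})$. This must end before entry $j$, so $i\le j-D$. Since $n-t>t$, at least one intact supporter exists. Hence $j-D\ge1$, and there are at most $j-D$ of these.
\end{itemize}
Therefore
\[
n-t\ \le\ (t-b)+(j-D),
\]
which rearranges to $j-1-b\ge n-2t+D-1$. By~(\ref{eq:k}), this is at least $k$. \QED

The code thus has rate $k/n-o(1)$ and probability of error at most $1/n$. This completes the proof of Theorem~\ref{the:over}.

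\section{Proof of Theorem~\ref{the:poly}}
\label{sec:poly}

We shorten the headers by letting neighboring positions share a password. Put $L=\lceil\delta n/2\rceil\le D$ and $D'=D-L+1$. Use the code of Section~\ref{sec:main} with $D'$ in place of $D$. By~(\ref{eq:k}), this replaces $k$ by some $k'\ge k-\delta n/2$.

Cut the indices $1,\dots,n+D'-1$ into consecutive runs of length $L$, the last possibly shorter. The number of runs is $N\le\lceil 2n/L\rceil\le5/\delta$. Alice draws one independent uniform element of $\F_Q$ for each run, and uses it as $r_i$ throughout that run. She sends a header by listing one entry for each run it meets, and Bob expands it before decoding. We may therefore take $\ell=m-N$.

At time $i$, Calvin has seen only passwords with index at most $(i-D)+D'-1=i-L$. None of these indices is in the run containing $i$. So the proof of Lemma~\ref{lem:pass} applies, with the passwords of the earlier runs fixed. Claim~\ref{cl:dec} uses only~(\ref{eq:good}), the header lengths and the bound $t$, so it holds with $D'$ and $k'$.

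Finally, $Q\le n^3$ for $n\ge2$, so $m+1>\log_Qq\ge24/\delta^2$, while $N+1\le6/\delta$. The rate is at least
\[
\frac{k'}{n}\Bigl(1-\frac{N+1}{m+1}\Bigr)\ \ge\ \frac kn-\frac\delta2-\frac\delta4,
\]
which exceeds $\Cow-\delta$ for large $n$. \QED

\section{Conclusion}
\label{sec:conc}

Over large alphabets, nested prefixes of one random string are all the authentication needed to reach capacity against a delayed overwrite adversary. The same integer $k$ is the number of symbols Calvin listens to in the upper bound and the number Bob interpolates from in the lower bound. Our code depends on the defining feature of the overwrite model, that a symbol is replaced as a whole. It does not protect against a jammer who can alter the data in a packet while preserving its unseen header.

\begin{thebibliography}{99}

\bibitem{CJL} Z.~Chen, S.~Jaggi and M.~Langberg. The capacity of online (causal) $q$-ary error-erasure channels. arXiv:1602.00276, 2016.

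\bibitem{AMD} R.~Cramer, Y.~Dodis, S.~Fehr, C.~Padr\'o and D.~Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In {\em EUROCRYPT}, 2008.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. {\em IEEE Trans. Inform. Theory}, 34, 1988.

\bibitem{DJL} B.~K. Dey, S.~Jaggi and M.~Langberg. Codes against online adversaries. arXiv:0811.2850, 2008. Journal version: Codes against online adversaries: large alphabets, {\em IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{DJLS10} B.~K. Dey, S.~Jaggi, M.~Langberg and A.~D. Sarwate. Coding against delayed adversaries. In {\em ISIT}, 2010.

\bibitem{DJLS12} B.~K. Dey, S.~Jaggi, M.~Langberg and A.~D. Sarwate. Upper bounds on the capacity of binary channels with causal adversaries. arXiv:1204.2587, 2012.

\bibitem{DJLS16} B.~K. Dey, S.~Jaggi, M.~Langberg and A.~D. Sarwate. The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels. arXiv:1602.02384, 2016.

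\bibitem{Mono} B.~K. Dey, S.~Jaggi, M.~Langberg, A.~D. Sarwate and Y.~Zhang. Codes for adversaries: between worst-case and average-case jamming. {\em Foundations and Trends in Communications and Information Theory}, 2024.

\bibitem{GKL} J.~Garay, A.~Kiayias and N.~Leonardos. The Bitcoin backbone protocol: analysis and applications. In {\em EUROCRYPT}, 2015.

\bibitem{TESLA} A.~Perrig, D.~Song, R.~Canetti, J.~D. Tygar and B.~Briscoe. Timed Efficient Stream Loss-Tolerant Authentication (TESLA). RFC 4082, 2005.

\bibitem{Pet} W.~W. Peterson. Encoding and error-correction procedures for the Bose--Chaudhuri codes. {\em IRE Trans. Inform. Theory}, 6, 1960.

\bibitem{ZKBJS} Q.~Zhang, S.~Kadhe, M.~Bakshi, S.~Jaggi and A.~Sprintson. Coding against a limited-view adversary: the effect of causality and feedback. arXiv:1504.05984, 2015.

\end{thebibliography}

\appendix

\section{The other models}

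For completeness we derive the companion results of~\cite{DJL}, over suitably large fields. The arguments in this appendix are not new, and nothing above depends on them.

\paragraph{Zero delay: capacity $\max\{1-2p,0\}$}
A $0$-delay overwrite adversary can run the attacks of Section~\ref{sec:main} with $D=1$, for which $k=n-2t$. So can a $0$-delay additive adversary, who sees $x_i$ and can add $y_i-x_i$. Conversely, for $2t<n<q$, a Reed--Solomon code over $\F_q$ of dimension $n-2t$ corrects any $t$ errors in polynomial time~\cite{Pet}.

\paragraph{Additive errors with $d>0$: capacity $1-p$}
Adding uniform noise to the first $t$ symbols limits Bob's average probability of success to $q^{n-t}/M$, which gives the upper bound. For the lower bound we use the manipulation detection code of~\cite{AMD}. Take a prime $Q\ge n^3$ and $q=Q^{n+2}$, so that addition in $\F_q$ is coordinatewise over $\F_Q$. Form $w_i\in\F_Q^n$ as in Section~\ref{sec:main}, with $\ell=n$ and $k=n-t$. For $w\in\F_Q^n$ let $F_w(X)=X^{n+2}+\sum_{a=1}^n w(a)X^a$. Alice sends $(w_i,r_i,F_{w_i}(r_i))$ with independent uniform $r_i\in\F_Q$, and Bob erases every packet not of this form.

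An error $(\hat w,\hat r,\hat\sigma)\ne0$ at position $i$ is chosen independently of $r_i$. It goes unnoticed only if $r_i$ is a root of $F_{w_i+\hat w}(X+\hat r)-F_{w_i}(X)-\hat\sigma$. This polynomial has degree at most $n+1$ and is nonzero: if $\hat r\ne0$ its coefficient of $X^{n+1}$ is $(n+2)\hat r\ne0$, and if $\hat r=0$ it equals $\sum_a\hat w(a)X^a-\hat\sigma$. So with probability at least $1-n(n+1)/Q$, Bob erases exactly the corrupted packets and can interpolate from the rest.

\paragraph{Jam-or-listen}
Here Calvin never learns the symbols he corrupts. This only weakens him, so all the codes above remain valid. The overwrite attacks read only $P$ and never corrupt it, and the uniform-noise attack reads nothing. Hence the capacity is unchanged for overwrite errors with $d\ge0$ and for additive errors with $d>0$. We make no claim for additive errors with $d=0$, where the attack above reads the symbols it jams.

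\end{document}
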